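\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Which robots with one passive degree of freedom can be safely filtered? On conserved momenta and finite escape under control barrier functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter built from a control barrier function (CBF) regulates the barrier value but not the internal state. In a robot, the internal state includes velocities. These can become infinite in finite time while the constraint holds and the filter stays away from its singularities. We ask which underactuated robots admit a min-norm filter that excludes such an escape for every configuration constraint. We consider mechanical systems on compact orientable configuration manifolds, with configuration-dependent external forces, unbounded inputs, and reference controllers of at most linear growth in the velocity. For systems with at least two inputs and one passive degree of freedom, we prove that a suitable weight for the filter exists if and only if the passive direction is a symmetry of the kinetic energy. If it is, the weight of Gauss's principle works. If it is not, then for every weight there is a smooth safe set in which an open set of safe initial states escapes, whatever the barrier gains and the reference. With two or more passive degrees of freedom, on a manifold that is not simply connected, a generic system has no suitable weight. For a spacecraft with two torques that is not symmetric about its unactuated axis, one narrow pointing cone defeats all constant weights.
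\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

\IEEEPARstart{T}{he} min-norm safety filter replaces a reference input by the nearest input that satisfies a barrier constraint \cite{ames,nguyen}. Choi, Tomlin, Sastry, and Sreenath \cite{choi} observed that this can make the internal state diverge, and proposed minimum phase conditions under which it can be kept bounded. They also showed that, with several inputs, the input necessarily enters the internal dynamics. The internal dynamics of a min-norm filter therefore depends on the weight that defines ``nearest.''

The conditions of \cite{choi} are checked one barrier at a time. A robot, however, keeps its mechanics and its filter while its constraints change with the environment. This suggests a question about the plant: \emph{for which underactuated robots can the weight be chosen once, so that the internal dynamics behaves well for every barrier?} We take a very weak meaning of ``well,'' namely that the velocity does not become infinite in finite time. Even this can fail, because centrifugal forces are quadratic in the velocity and fall outside the Lipschitz setting of \cite{choi}. Section~\ref{subsec:twolink} gives an example with an ordinary joint limit.

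Unbounded trajectories of safety filters are studied in \cite{mestres25}. For linear plants with an affine constraint, they are related to the zeros of the plant in \cite{mestres26,kiss}; there the closed loop is globally Lipschitz and cannot escape in finite time. For robots, energy-based barriers and the power supplied by a filter are treated in \cite{singletary,califano}, and the weight is chosen for task performance in \cite{morton}. Barriers for classes of underactuated systems are constructed in \cite{cohen,desa}. Unbounded inputs near a loss of relative degree are analyzed in \cite{alyaseen}, and our definition of escape leaves that mechanism out. To our knowledge, the question above has not been considered.

The closest earlier work concerns virtual holonomic constraints. When $n-1$ inputs confine a robot with $n$ degrees of freedom to a closed curve, one lap can multiply its speed by a factor other than one. This is an obstruction to a Lagrangian structure found by Mohammadi, Maggiore, and Consolini \cite{mohammadi}, and it is interpreted through an induced connection in \cite{consolini}. We use the same factor. Two features of a safety filter prevent a direct application of those results:
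\begin{enumerate}
\item[a)] The filter enforces one scalar constraint. The path along the boundary is not prescribed, and is decided by the weight and the initial state.
\item[b)] The filter can only push. It stops acting when the reference satisfies the barrier constraint.
\end{enumerate}

\subsection{Contributions}

We work under the assumptions of Section~\ref{sec:background}: a compact orientable configuration manifold, configuration-dependent external forces, unbounded inputs, and references of at most linear growth.

Our main result, Theorem~\ref{thm:main}, answers the question for robots with at least two inputs and one passive degree of freedom. A weight that excludes escape for all barriers exists exactly when the passive direction is a symmetry of the kinetic energy. Robots with an unactuated cyclic variable have long been known to be convenient for control design \cite{grizzle}. For the present purpose, such a symmetry turns out to be necessary. Without it, each weight fails for some barrier, from an open set of initial states, and the failure survives small perturbations of the model and the barrier.

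The sufficiency of symmetry holds for any number of passive degrees of freedom (Theorem~\ref{thm:sufficient}). With two or more of them we do not obtain an exact characterization. We show instead that a generic system on a non-simply-connected manifold, such as a torus, has no suitable weight (Theorem~\ref{thm:generic}). In these negative results the barrier depends on the weight. Proposition~\ref{prop:spacecraft} gives a standard barrier that defeats all constant weights at once.

\subsection{Organization \& Notations}

Section~\ref{sec:background} introduces the system and the filter. Section~\ref{sec:one} develops the main result, and Section~\ref{sec:several} treats several passive degrees of freedom. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\textbf{Notations.} The inertia metric is $\langle v,w\rangle=v^\top Mw$, with norm $|\cdot|$ and Levi-Civita connection $\nabla$. On coordinate vectors, $|\cdot|$ is the Euclidean norm. Dots are time derivatives, primes are derivatives along a curve, and $\oint$ is an integral over one period. We write $\lambda^+=\max\{\lambda,0\}$. The constant $C$ may change from line to line.

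\section{Background}
\label{sec:background}

\subsection{Underactuated Mechanical Systems}

Let $Q$ be a compact, connected, orientable $n$-manifold without boundary, such as the torus of joint angles or $SO(3)$. Consider a robot with inertia $M(q)$, external force $F(q)$, and input force $B(q)u$, all smooth in $q$. Its state $x=(q,\dot q)\in TQ$ satisfies
\begin{equation}
\nabla_{\dot q}\dot q=a(q)+Y(q)u,\qquad u\in\R^m,
\label{eq:system}
\end{equation}
where $a=M^{-1}F$, $Y=M^{-1}B$, and $1\le m<n$. The columns $Y_1,\dots,Y_m$ are assumed independent everywhere. They span the distribution $\D$ of actuated accelerations. Its orthogonal complement $\D^\perp=\ker B^\top$ consists of the \emph{passive directions}.

A vector field $Z$ is a \emph{Killing field} if its flow preserves the kinetic energy, or equivalently if $\langle\nabla_vZ,v\rangle=0$ for all $v$. Its momentum $\langle Z,\dot q\rangle$ is then constant along geodesics.

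\subsection{The Min-Norm Safety Filter}

A \emph{barrier} is a smooth function $h:Q\to\R$ with $0$ as a regular value. Its safe set is $\mathcal C=\{h\ge0\}$. It has relative degree two on the open set
\[
Q_h:=\{q \mid dh|_{\D_q}\ne0\}.
\]
For gains $\gamma_1,\gamma_2>0$, we use the cascading constraint vector and the virtual control input of \cite{choi}:
\begin{equation}
\varphi_1=h,\quad \varphi_2=\dot h+\gamma_1h,\quad \mu(x,u)=\dot\varphi_2+\gamma_2\varphi_2.
\label{eq:cascade}
\end{equation}
The barrier constraint $\mu\ge0$ keeps the state in $S_\varphi:=\{\varphi_1\ge0,\ \varphi_2\ge0\}$ for as long as the trajectory exists.

A reference $\pref(t,x)$, $t\ge0$, is \emph{admissible} if it is continuous, locally Lipschitz in $x$, and satisfies $|\pref|\le C(1+|\dot q|)$. This includes PD control and bounded operator commands. A \emph{weight} is a smooth positive definite $m\times m$ matrix function $R(q)$. The filter minimizes $(u-\pref)^\top R(u-\pref)$ subject to $\mu(x,u)\ge0$. Over $Q_h$, the closed loop is
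\begin{equation}
\nabla_{\dot q}\dot q=a+Y\pref+\lambda^+\zeta,
\label{eq:closed}
\end{equation}
where
\begin{equation}
\zeta:=YR^{-1}Y^\top dh,\qquad \lambda:=-\frac{\mu(x,\pref)}{dh(\zeta)}.
\label{eq:zeta}
\end{equation}
The weight defines an inner product on $\D$ by $W(Yu,Yu)=u^\top Ru$. The vector $\zeta\in\D$ represents $dh|_\D$ in this inner product.

Since $Q$ is compact, $Q_h$ cannot be all of $Q$. We are interested in failures that take place away from the points where the relative degree is lost.

\begin{definition}[Internal escape \& escape-free weight]
An \emph{internal escape} is a solution of \eqref{eq:closed} that starts in $S_\varphi$ at $t=0$, has a finite maximal time of existence, and whose configuration stays in a compact subset of $Q_h$. Its speed necessarily tends to infinity. A weight is \emph{escape-free} if there is no internal escape for any barrier, any gains, and any admissible reference.
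\end{definition}

\section{One Passive Degree of Freedom}
\label{sec:one}

The first two subsections apply for every $m<n$. We specialize to $m=n-1$ afterwards.

\subsection{The Passive Momentum Condition}

\begin{condition}[Passive momentum]
\label{cond:momentum}
There are Killing fields $Z_1,\dots,Z_k$ on $Q$ whose span at every point is $\D^\perp$.
\end{condition}

For example, the condition holds when $M$ does not depend on the unactuated joint angles. The force $F$ need not share the symmetry.

The \emph{Gauss weight} is $R=B^\top M^{-1}B$. It measures a change of acceleration in the inertia metric, as in Gauss's principle of least constraint.

\begin{theorem}[Sufficient condition for an escape-free filter]
\label{thm:sufficient}
Under Condition~\ref{cond:momentum}, the Gauss weight is escape-free.
\end{theorem}

\begin{proof}
Consider a solution that starts in $S_\varphi$ and whose configuration stays in a compact subset of $Q_h$. Constants may depend on this subset and on the initial state. The momenta $p_i=\langle Z_i,\dot q\rangle$ satisfy $\dot p_i=\langle Z_i,a\rangle$. Hence the component $v_\perp$ of $\dot q$ in $\D^\perp$ satisfies $|v_\perp|\le C(1+t)$.

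For the Gauss weight, $\zeta$ is the orthogonal projection of the gradient of $h$ onto $\D$. Since $h\ge0$,
\[
\langle\zeta,\dot q\rangle=\dot h-dh(v_\perp)\le\varphi_2+C(1+t).
\]
Let $E=1+|\dot q|^2$. Then $\lambda^+\le CE$ and $\varphi_2\ge0$, so \eqref{eq:closed} gives
\[
\tfrac{d}{dt}\log E\le C(1+t+\varphi_2).
\]
Because $h$ is bounded, $\int_0^t\varphi_2=\int_0^t(\dot h+\gamma_1h)\le C(1+t)$. Thus $E$ is bounded on bounded time intervals.
\end{proof}

\subsection{CBF Zero Dynamics at High Speed}

Let $\Sigma:=\{h=0\}\cap Q_h$. Then $T\Sigma$ is the CBF zero dynamics manifold of \cite{choi} at $\mu=0$. On it, saturate the barrier constraint and keep only the terms that are quadratic in the velocity. This gives
\begin{equation}
\nabla_{\dot q}\dot q=\lambda_0(\dot q)\,\zeta,\qquad
\lambda_0(v):=-\frac{\nabla^2h(v,v)}{dh(\zeta)}.
\label{eq:zero}
\end{equation}
This is the geodesic equation of an induced connection, as in \cite{consolini}. It involves neither the gains nor the reference.

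By homogeneity, the direction of motion obeys an autonomous equation. With arclength $s$ as time, it is a vector field $X$ on the unit tangent bundle $T^1\Sigma$. The speed satisfies
\[
\tfrac{d}{ds}\log|\dot q|=\Theta(\dot q/|\dot q|),\qquad \Theta(v):=\lambda_0(v)\langle\zeta,v\rangle.
\]

\begin{definition}[Loop \& loop gain]
A \emph{loop} is a periodic orbit of $X$, and its \emph{gain} is $\oint\Theta\,ds$. It is \emph{active} if $\lambda_0>0$ along it. It is \emph{attracting} if all its nontrivial Floquet multipliers have modulus less than one.
\end{definition}

Reversing an active loop gives an active loop with the opposite gain. To recognize loops, suppose that a closed regular curve $c$ in $\Sigma$ satisfies
\begin{equation}
\nabla_{c'}c'=-b\,c'+\kappa\,\zeta(c),\qquad\kappa>0,
\label{eq:loop}
\end{equation}
for periodic functions $b,\kappa$. If $\ddot s=b(s)\dot s^2$, then $q(t)=c(s(t))$ has acceleration $\dot s^2\kappa\zeta$. Differentiating $h(q)=0$ twice shows that $\dot s^2\kappa=\lambda_0(\dot q)$. So $c$ defines an active loop with gain $\oint b$.

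\begin{proposition}[From loops to escapes]
\label{prop:escape}
Suppose there is an active loop with positive gain. For all gains $\gamma_1,\gamma_2$ and every admissible reference, the following hold.
\begin{enumerate}
\item[a)] There is an internal escape along which $h\equiv0$.
\item[b)] If the loop is attracting, every initial state in some nonempty open subset of $TQ$ gives an internal escape along which $\varphi$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:escape}.
\end{proof}

\subsection{The Gain of a Closed Curve}

Now let $m=n-1$. Since $Q$ is orientable, $\D=\ker\theta$ for a nowhere zero one-form $\theta$. Define the quadratic form
\[
\Xi(v):=(\nabla_v\theta)(v).
\]
Along any motion with $\nabla_{\dot q}\dot q\in\D$, we have $\frac{d}{dt}\theta(\dot q)=\Xi(\dot q)$, whatever the input.

Call a piecewise smooth curve \emph{positive} if $\theta(c')>0$, including the one-sided derivatives at corners. Its \emph{gain} is
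\begin{equation}
G(c):=\int\frac{\Xi(c')}{\theta(c')}\,ds,
\label{eq:gain}
\end{equation}
which does not depend on the parametrization. For a smooth positive curve there is a unique function $b$ with $\nabla_{c'}c'+bc'\in\D$. Applying $\theta$ gives $b=\Xi(c')/\theta(c')-(\log\theta(c'))'$. If $c$ is closed, then
\begin{equation}
G(c)=\oint b.
\label{eq:gain-b}
\end{equation}
So if a closed positive curve is a loop for some barrier and weight, its loop gain is $G(c)$. \emph{The weight has no influence on this number.}

The next two results say that nonzero gains exist unless there is a symmetry, and that any weight can be made to exhibit one.

\begin{proposition}[Zero gains force a symmetry]
\label{prop:symmetry}
Let $m=n-1$. If every closed positive curve has zero gain, then Condition~\ref{cond:momentum} holds with a single nowhere zero Killing field.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:symmetry}.
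\end{proof}

\begin{proposition}[Realization for an arbitrary weight]
\label{prop:tube}
Let $m=n-1\ge2$, and let an open set $U\subset Q$ contain a closed positive curve with nonzero gain. For every weight there is a barrier, with $\mathcal C\subset U$ and $\partial\mathcal C\subset Q_h$, that has an attracting active loop with positive gain.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:tube}.
\end{proof}

The construction winds the curve into a fine helix. The required input then never vanishes, so a filter that only pushes can supply it. The helix also averages out the weight, and we show that volume near the loop contracts when the speed grows. The safe set is a thin tube whose cross-section distributes this contraction over all transverse modes.

\subsection{Main Result}

\begin{theorem}[Necessary and sufficient condition]
\label{thm:main}
Let $m=n-1\ge2$. The following are equivalent:
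\begin{enumerate}
\item Condition~\ref{cond:momentum} holds.
\item The Gauss weight is escape-free.
\item Some weight is escape-free.
\end{enumerate}
If they fail, then for every weight there is a barrier, of relative degree two on all of $\partial\mathcal C$, with the following property. For all gains and every admissible reference, a nonempty open set of initial states gives internal escapes. This property persists under sufficiently $C^\infty$-small changes of $M$, $Y$, $R$, and $h$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sufficient} shows that 1) implies 2), which implies 3). If 1) fails, Proposition~\ref{prop:symmetry} gives a closed positive curve with nonzero gain. For any weight, Propositions~\ref{prop:tube} and~\ref{prop:escape}b) then give the stated barrier, so 3) fails.

An attracting periodic orbit persists under small perturbations, by the implicit function theorem. Attraction, activity, positivity of the gain, and $\partial\mathcal C\subset Q_h$ are all open conditions. So Proposition~\ref{prop:escape}b) also applies to the perturbed data.
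\end{proof}

When $\D$ is not integrable, the obstruction is local and does not require any joint to make a full turn.

\begin{corollary}[Small safe sets]
\label{cor:local}
Let $m=n-1\ge2$, and let $U$ be a connected open set on which $\theta\wedge d\theta$ is nowhere zero. Suppose that no nowhere zero Killing field on $U$ is orthogonal to $\D$. Then, for every weight, a barrier with the properties in Theorem~\ref{thm:main} exists with $\mathcal C\subset U$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:symmetry}.
\end{proof}

\begin{remark}[Friction]
The proof of Proposition~\ref{prop:escape} uses only the linear growth of the forcing. All our negative results therefore remain true with viscous friction in any of the joints. Theorem~\ref{thm:sufficient} allows friction in the actuated joints, which can be absorbed into the reference. It does not cover friction in passive joints.
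\end{remark}

\section{Several Passive Degrees of Freedom}
\label{sec:several}

When $m\le n-2$, most curves cannot be followed by the robot. We obtain loops by perturbing a periodic free motion. Recall that a closed geodesic is \emph{nondegenerate} if it has no nonzero periodic normal Jacobi field.

\begin{theorem}[Generic absence of an escape-free weight]
\label{thm:generic}
Let $1\le m<n$. Suppose that $M$ has a simple nondegenerate closed geodesic that is nowhere tangent to $\D$ and not everywhere orthogonal to $\D$. Then every weight has a barrier with an internal escape for all gains and every admissible reference.

If $m\le n-2$ and $Q$ is not simply connected, the hypothesis holds for an open dense set of pairs $(M,Y)$ in the $C^\infty$ topology.
\end{theorem}

\begin{proof}
Let $c_0$ be the geodesic, with unit speed. For some $j$, the function $\langle Y_j,c_0'\rangle$ is not identically zero. Choose a smooth $f>0$ such that $N:=fY_j$ satisfies $\oint\langle N,c_0'\rangle\ne0$. On $T^1Q$, the equation
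\[
\nabla_{c'}c'=-\epsilon\langle N,c'\rangle c'+\epsilon N
\]
is a perturbation of the geodesic flow. By nondegeneracy, it has a periodic solution $c$ near $c_0$ for small $\epsilon>0$. This curve is embedded, is nowhere tangent to $\D$, and satisfies $\oint\langle N,c'\rangle\ne0$.

Since $c'\notin\D$, there is a smooth covector field $\vartheta$ along $c$ with
\[
\vartheta|_\D=W(N,\cdot),\qquad \vartheta(c')=0.
\]
For small $w\perp c'(s)$, set $h(\exp_{c(s)}w)=\vartheta(w)-K|w|^2$. For large $K$ this extends, by negative values, to a barrier. Along $c$ we have $h=0$ and $\zeta=N$. By \eqref{eq:loop}, $c$ is an active loop with nonzero gain. Apply Proposition~\ref{prop:escape}a) to $c$ or its reverse.

The hypothesis is open because nondegenerate closed geodesics persist. For density, take a shortest noncontractible closed curve $c_0$. It is a geodesic. It is simple, since otherwise one of two shorter subloops would be noncontractible. Its second variation is nonnegative.

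Replace $M$ by $(1+\epsilon f)M$, where now $f\ge0$ equals the squared distance to $c_0$ near $c_0$. The curve remains a geodesic, and its second variation becomes positive definite on normal fields. Hence it is nondegenerate. Finally, the $m$-planes containing a given nonzero vector have codimension $n-m\ge2$. By transversality, a small change of $Y$ gives $c_0'(s)\notin\D$ for all $s$. A further small change gives $\langle Y_1,c_0'\rangle\ne0$ at one point.
\end{proof}

\section{Examples}
\label{sec:examples}

The barriers constructed above are thin tubes. The following examples show the same mechanism for common constraints.

\subsection{Two-Link Arm}
\label{subsec:twolink}

Consider a horizontal arm with unit links and unit point masses. With shoulder angle $q_1$ and elbow angle $q_2$,
\[
M=\begin{bmatrix}3+2\cos q_2&1+\cos q_2\\1+\cos q_2&1\end{bmatrix}.
\]
There is one input, so the weight plays no role.

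If only the elbow is actuated (the Acrobot), $\partial/\partial q_1$ is a passive Killing field. By Theorem~\ref{thm:sufficient}, no barrier causes an internal escape.

If only the shoulder is actuated (the Pendubot), take $h=-\cos q_2$, which keeps the elbow bent. Take the damping reference $\pref=-d\dot q_1$ with $d\ge0$. A motion with $q_2\equiv\pi/2$ and $\dot q_1=\Omega$ satisfies
\[
3\dot\Omega=u,\qquad \dot\Omega+\Omega^2=0.
\]
For $\Omega<0$, the correction $u-\pref=-3\Omega^2+d\Omega$ is negative. So is the coefficient $-1/2$ of $u$ in $\ddot h$. Since also $\mu=0$, this input is the output of the filter. Therefore
\[
\Omega(t)=\frac{\Omega_0}{1+\Omega_0t}
\]
is an internal escape for every $\Omega_0<0$, every damping, and all gains.

\subsection{Spacecraft with Two Torques}

Let $Q=SO(3)$, with body angular velocity $\Omega$ and dynamics
\[
J\dot\Omega+\Omega\times J\Omega=Bu.
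\]
The constant matrix $B\in\R^{3\times2}$ has range $e^\perp$, where $e$ is the unactuated axis. If $J$ is invariant under rotations about $e$, Condition~\ref{cond:momentum} holds. Otherwise the quadratic form $e^\top(\nu\times J\nu)=(e\times\nu)^\top J\nu$ is not identically zero. Then almost every unit vector $\nu$ satisfies
\begin{equation}
e^\top J\nu\ne0,\qquad e^\top(\nu\times J\nu)\ne0.
\label{eq:cap}
\end{equation}

Let $\nu$ denote a fixed inertial direction expressed in the body frame, and let $\nu_0$ be the axis of an instrument. The pointing constraint is $h=\nu_0^\top\nu-\cos\delta\ge0$, with $0<\delta<\pi/2$.

\begin{proposition}[One barrier for all constant weights]
\label{prop:spacecraft}
Suppose that \eqref{eq:cap} holds on the cap $\nu_0^\top\nu\ge\cos\delta$. Then the pointing constraint has an internal escape for every constant weight, all gains, and every admissible reference.
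\end{proposition}

\begin{proof}
We have $\dot h=\Omega^\top(\nu_0\times\nu)$, so $\zeta=J^{-1}Bu_1(\nu)$ with
\[
u_1(\nu)=R^{-1}B^\top J^{-1}(\nu_0\times\nu).
\]
The kernel of $B^\top J^{-1}$ is spanned by $Je$, which is not in $\nu_0^\perp$. Thus $u_1$ is nonzero on the rim of the cap and has winding number $\pm1$ there.

A full turn about the inertial direction is a closed curve $c$ on which $\nu$ is constant and the body velocity is $\nu$. Its acceleration is
\[
J^{-1}(\nu\times J\nu)=-b\nu+J^{-1}Bu_0(\nu),
\]
where $b=-e^\top(\nu\times J\nu)/e^\top J\nu\ne0$ and $Bu_0=bJ\nu+\nu\times J\nu$. The last two terms are orthogonal and nonzero. So $u_0$ is nonzero on the whole cap and has winding number zero on the rim.

Since the winding numbers differ, $u_0$ is a positive multiple of $u_1$ at some point of the rim. There \eqref{eq:loop} holds, with gain $2\pi b\ne0$. Apply Proposition~\ref{prop:escape}a) to this loop or its reverse.
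\end{proof}

\section{Conclusion \& Future Work}
\label{sec:conclusion}

For the systems considered here, with at least two inputs and one passive degree of freedom, the existence of an escape-free min-norm filter is decided by the mechanics. It is equivalent to a conserved momentum in the passive direction of the free motion. Without one, no fixed weight, choice of gains, or admissible reference removes the need to examine the internal dynamics of each barrier.

Several questions remain. We have not proved that Condition~\ref{cond:momentum} is necessary for a single input or for several passive degrees of freedom. Freedom from escape is also weaker than the boundedness sought in \cite{choi}, and it says nothing about trajectories that approach a loss of relative degree. It would be useful to know which damping assumptions close the first gap, and how friction in a passive joint affects Theorem~\ref{thm:sufficient}.

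\appendices

\section{Lemmas}

\begin{lemma}[Equal diagonal entries]
\label{lem:diag}
Every real square matrix is orthogonally similar to one whose diagonal entries are all equal.
\end{lemma}

\begin{proof}
This is standard. Subtract a multiple of the identity to make the trace zero. The associated quadratic form then vanishes at some unit vector. Its restriction to the orthogonal complement has trace zero, and we conclude by induction.
\end{proof}

The next lemma follows the idea, familiar from vibrational control \cite{meerkov}, of using fast oscillation to share a trace among modes.

\begin{lemma}[Stability from an averaged trace]
\label{lem:average}
Let $D(s),K(s)$ be smooth $2\pi$-periodic $k\times k$ matrices with $\oint D_{jj}=d>0$ for all $j$. Let $\Lambda=\operatorname{diag}(1,\dots,k)$. For all large $\omega$, the equation
\begin{equation}
y''+Dy'+(K+\omega^2\Lambda^2)y=0
\label{eq:hill}
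\end{equation}
is exponentially stable.
\end{lemma}

\begin{proof}
Set $z_j=e^{-\mathrm ij\omega s}(y_j'+\mathrm ij\omega y_j)$. Then $y_j'=\operatorname{Re}(e^{\mathrm ij\omega s}z_j)$ and $|y|\le|z|/\omega$, so
\[
z_j'=-\tfrac12\sum_lD_{jl}\big(e^{\mathrm i(l-j)\omega s}z_l+e^{-\mathrm i(l+j)\omega s}\bar z_l\big)+O(|z|/\omega).
\]
By Gronwall's inequality, $|z|+|z'|\le C|z(0)|$ on $[0,2\pi]$, uniformly in $\omega\ge1$. Multiply by $\exp(\frac12\int_0^sD_{jj})$ and integrate the oscillating terms by parts. This gives
\[
z(2\pi)=e^{-d/2}z(0)+O(|z(0)|/\omega).
\]
Since $|z|^2=|y'|^2+\omega^2|\Lambda y|^2$, the period map is a contraction in this norm for large $\omega$.
\end{proof}

\section{Proof of Proposition~\ref{prop:escape}}
\label{app:escape}

Let $\mathcal O$ be the loop, and let $g>0$ be its gain divided by its length. Since $\Theta-g$ has mean zero on $\mathcal O$, there is a smooth function $\chi$ on $T^1\Sigma$ with $\Theta+X\chi=g$ on $\mathcal O$.

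Near the loop, the flow of $\zeta/dh(\zeta)$ gives coordinates $(\bar q,h)$ with $\bar q\in\Sigma$. The internal state is $(\bar q,\dot{\bar q})$, and the term $\lambda^+\zeta$ does not enter its dynamics. Write
\[
V=|\dot{\bar q}|,\quad z=(\bar q,\dot{\bar q}/V),\quad \rho=\log V+\chi(z).
\]
For $|\dot h|\le1\le V$, the acceleration of $\bar q$ differs from that in \eqref{eq:zero} by $O(|h|V^2+V)$, uniformly in $t$. With $ds=V\,dt$ and $\varepsilon=|h|+e^{-\rho}$, we obtain near $\mathcal O$
\begin{equation}
\begin{aligned}
dz/ds&=X(z)+O(\varepsilon),\\
d\rho/ds&=(\Theta+X\chi)(z)+O(\varepsilon),\\
\lambda/V^2&=\lambda_0(z)+O(\varepsilon).
\end{aligned}
\label{eq:perturbed}
\end{equation}

\emph{Part b).} An attracting loop has arbitrarily small compact neighborhoods $\mathcal N$ on whose smooth boundary $X$ points strictly inward. Choose one on which $\lambda_0>0$ and $g/2<\Theta+X\chi<2g$. Consider the set of states with
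\[
z\in\mathcal N,\quad\rho\ge\rho_0,\quad0\le\varphi_1\le\delta,\quad0\le\varphi_2\le\gamma_1\delta.
\]
For small $\delta$ and large $\rho_0$, \eqref{eq:perturbed} shows that on this set $\lambda>0$, $g/2\le d\rho/ds\le2g$, and $z$ cannot leave $\mathcal N$.

As $\lambda>0$, the constraint is saturated. Hence $\dot\varphi_1=-\gamma_1\varphi_1+\varphi_2$ and $\dot\varphi_2=-\gamma_2\varphi_2$, which preserves the bounds on $\varphi$. The set is therefore forward invariant. It has nonempty interior and lies over a compact subset of $Q_h$. The total time along each of its trajectories is
\[
\int ds/V\le C\int_0^\infty e^{-\rho_0-gs/2}\,ds<\infty.
\]

\emph{Part a).} We use the Lyapunov--Perron method \cite{coppel}. Set $h=\dot h=0$. Take tubular coordinates $(\sigma,y)$ around $\mathcal O=\{y=0\}$, with $\sigma$ equal to arclength on $\mathcal O$. With $\sigma$ as the independent variable, \eqref{eq:perturbed} becomes
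\[
y'=A(\sigma)y+f_1,\qquad\rho'=g+f_2,\qquad t'=f_3.
\]
Here $A$ is periodic. The $f_i$ are continuous in $(\sigma,y,\rho,t)$ and satisfy
\begin{gather*}
|f_1|\le C(|y|^2+e^{-\rho}),\quad |f_2|\le C(|y|+e^{-\rho}),\\
0<f_3\le Ce^{-\rho}.
\end{gather*}
Choose $\alpha\in(0,g/2)$ such that $-\alpha$ is not the real part of a Floquet exponent of $A$. Splitting the exponents at $-\alpha$ gives a Green function $\mathcal G$ for $y'=Ay$ with
\[
\|\mathcal G(\sigma,\tau)\|\le Ce^{-\alpha(\sigma-\tau)-\alpha_1|\sigma-\tau|}
\]
for some $\alpha_1>0$.

Let $e^{-\rho_0}=\delta^2$. Consider the closed convex set of continuous functions $(y,\rho,t)$ on $[0,\infty)$ with
\[
|y|\le\delta e^{-\alpha\sigma},\quad|\rho-\rho_0-g\sigma|\le g\sigma/2,\quad0\le t\le1,
\]
in the topology of locally uniform convergence. On this set, $|f_1|+f_3\le C\delta^2e^{-\alpha\sigma}$ and $|f_2|\le C\delta$. For small $\delta$, the map
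\[
(y,\rho,t)\mapsto\Big(\int_0^\infty\!\mathcal Gf_1\,d\tau,\ \rho_0+g\sigma+\int_0^\sigma\!f_2,\ \int_0^\sigma\!f_3\Big)
\]
therefore sends the set into itself. It is continuous by dominated convergence, and its image is relatively compact by the Arzel\`a--Ascoli theorem. The Schauder--Tychonoff theorem gives a fixed point.

Along this solution $\lambda>0$ by \eqref{eq:perturbed}, so it solves \eqref{eq:closed} with $h\equiv0$. It stays near the loop, and $\rho\to\infty$ while $t\le1$. \hfill$\square$

\section{Proofs of Proposition~\ref{prop:symmetry} and Corollary~\ref{cor:local}}
\label{app:symmetry}

The argument combines reachability by transverse curves, as in foliation theory \cite{novikov}, with recurrence, as in controllability theory \cite{lobry}.

Write $q\to q'$ if a nonconstant positive curve runs from $q$ to $q'$, and let $I(q)=\{q'\mid q\to q'\}$. This relation is transitive. It is also open, since the ends of a positive curve can be moved slightly. Consequently,
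\begin{equation}
q'\in\overline{I(q)}\quad\Longrightarrow\quad I(q')\subset I(q).
\label{eq:closure}
\end{equation}

\emph{Step 1: A set that positive curves cannot leave.} By compactness, there are finitely many points $q_i$ such that every $q\in Q$ satisfies $q\to q_i$ for some $i$. Among the nonempty sets $\mathcal J_i=\{j\mid q_i\to q_j\}$, choose one of least cardinality and call it $\mathcal J$. By transitivity, $\mathcal J_j=\mathcal J$ for every $j\in\mathcal J$.

Fix $q_*=q_j$ for one such $j$, and put $U=I(q_*)$. Each $q\in U$ leads to some $q_l$, necessarily with $l\in\mathcal J$, and so leads back to $q_*$. Thus $U$ is open and nonempty, and $I(q)=U$ for all $q\in U$.

\emph{Step 2: A Killing field on $U$.} For $q\in U$, let $\psi(q)$ be the gain of a positive curve from $q_*$ to $q$. Any two such curves can be closed by the same return curve, so $\psi$ is well defined. It is smooth, because the curve can locally be chosen to depend smoothly on its endpoint. Extending the curve gives $d\psi(v)=\Xi(v)/\theta(v)$ whenever $\theta(v)>0$. Hence the quadratic identity
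\begin{equation}
\Xi(v)=\theta(v)\,d\psi(v)
\label{eq:exact}
\end{equation}
holds for all $v$ over $U$. It says that $(\nabla_v(e^{-\psi}\theta))(v)=0$. The vector field dual to $e^{-\psi}\theta$ is therefore a nowhere zero Killing field on $U$, orthogonal to $\D$.

\emph{Step 3: $U=Q$.} By \eqref{eq:exact}, $\Xi$ vanishes on $\D$ over $U$. Its coefficients are bounded on $Q$, so $|\Xi(v)|\le C|\theta(v)|$ for unit vectors over $U$.

Consider a unit speed geodesic that starts in $U$ with $\theta(\dot q)>0$. It stays in $U$ as long as it is positive. During that time, $\frac d{dt}\theta(\dot q)\ge-C\theta(\dot q)$, so $\theta(\dot q)$ cannot reach zero. The geodesic thus stays in $U$ forever.

Suppose that $q\in\partial U$. Take a unit speed geodesic $c$ with $c(0)=q$ that is positive on $[-\delta,\delta]$. By \eqref{eq:closure}, $c(\delta)\in U$. Also $c(-\delta)\notin\overline U$, since otherwise \eqref{eq:closure} would give $q\in U$. So all unit vectors near $c'(-\delta)$ start outside $\overline U$, enter $U$, and never return. This contradicts Poincar\'e recurrence for the volume-preserving geodesic flow on the compact manifold $T^1Q$. Hence $\partial U$ is empty and $U=Q$. \hfill$\square$

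\emph{Proof of Corollary~\ref{cor:local}.} Define $I(q)$ using curves in the given set $U$, and take closures in $U$. Choose a vector field $Z$ with $\theta(Z)=1$. Integral curves of $\pm Y_j+\epsilon Z$ are positive for $\epsilon>0$. Letting $\epsilon\to0$ and using \eqref{eq:closure}, we see that $\overline{I(q)}$ is invariant under the local flows of the $Y_j$.

These fields are bracket generating because $\theta\wedge d\theta\ne0$. By the Chow--Rashevskii theorem, $\overline{I(q)}=U$. Every point of $U$ lies in some $I(q')$, so \eqref{eq:closure} gives $I(q)=U$.

If all closed positive curves in $U$ had zero gain, Step 2 would produce a Killing field that the hypothesis excludes. So Proposition~\ref{prop:tube} applies to $U$, and we conclude as in Theorem~\ref{thm:main}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:tube}}
\label{app:tube}

Round the corners of the given curve. This keeps $c'$ bounded and $\theta(c')$ bounded away from zero, so it changes the gain as little as we wish. Since $n\ge3$, a further small perturbation makes the curve embedded. If its gain is negative, reverse it and replace $\theta$ by $-\theta$. We obtain a smooth, embedded, $2\pi$-periodic positive curve $c_0$ in $U$ with gain $G_0>0$.

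\emph{Step 1: A trace identity.} Replace $Y$ by $YR^{-1/2}$, so that the $Y_j$ are orthonormal for $W$. For $v\notin\D$, define an $m\times m$ matrix $P(v)$ by
\[
\nabla_vY_j=\sum_iP_{ij}(v)Y_i\pmod{\R v}.
\]
It depends smoothly on $v$. Let $c$ be any smooth closed positive curve, with $b$ as in \eqref{eq:gain-b}. The Riemannian volume form is parallel, so
\[
\big(\log|\mathrm{vol}(c',Y_1,\dots,Y_m)|\big)'=-b+\tr P(c').
\]
Integrating over a period gives
\begin{equation}
\oint\tr P(c')=G(c).
\label{eq:trace}
\end{equation}
By Lemma~\ref{lem:diag}, after a constant orthogonal change of the $Y_j$, every diagonal entry of $\oint P(c_0')$ equals $G_0/m$.

\emph{Step 2: The helix.} We add a small fast spiral, a device that goes back to Nash \cite{nash}. For a large integer $\ell$, let
\[
c(s)=\exp_{c_0(s)}\!\big(-\ell^{-3/2}(Y_1\cos\ell s+Y_2\sin\ell s)\big).
\]
As $\ell\to\infty$, we have $c\to c_0$ in $C^1$. So $c$ is an embedded positive curve in $U$, and $G(c)\to G_0$. Moreover,
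\[
\nabla_{c'}c'=\ell^{1/2}\big(Y_1(c)\cos\ell s+Y_2(c)\sin\ell s\big)+O(1).
\]
The splitting $\R c'\oplus\D$ has uniformly bounded projections. Hence
\begin{equation}
\nabla_{c'}c'=-bc'+\kappa N,\qquad N=Y\beta,\quad|\beta|=1,
\label{eq:helix}
\end{equation}
where $\kappa=\ell^{1/2}+O(1)>0$ and
\[
\beta=(\cos\ell s,\sin\ell s,0,\dots,0)^\top+O(\ell^{-1/2}).
\]
Since $P(c')\to P(c_0')$ uniformly, the Riemann--Lebesgue lemma gives $\oint\beta^\top P(c')\beta\to G_0/m$. Therefore
\begin{equation}
\Delta:=(m+1)G(c)-2\oint\beta^\top P(c')\beta
\label{eq:Delta}
\end{equation}
tends to $(m+1-2/m)G_0>0$. Fix $\ell$ so large that $G(c)>0$ and $\Delta>0$.

\emph{Step 3: The transverse frame.} The $W$-orthogonal complement of $N$ in $\D$ is an orientable bundle over the circle $c$. It therefore has a periodic $W$-orthonormal frame $e_1,\dots,e_{m-1}$. Let $A_{ij}$ be the $e_i$-component of $\nabla_{c'}e_j$ in the basis $(c',N,e_1,\dots,e_{m-1})$, and set
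\[
D:=2A+bI.
\]
The frame $(N,e_1,\dots,e_{m-1})$ equals $YO(s)$ with $O$ orthogonal, and $O^\top O'$ has zero diagonal. Thus $\tr A=\tr P(c')-\beta^\top P(c')\beta$. By \eqref{eq:gain-b}, \eqref{eq:trace}, and \eqref{eq:Delta}, we get $\oint\tr D=\Delta$. By Lemma~\ref{lem:diag}, a constant orthogonal change of the $e_j$ gives
\begin{equation}
\oint D_{jj}=\frac{\Delta}{m-1}>0\quad\text{for all }j.
\label{eq:damping}
\end{equation}

\emph{Step 4: The barrier.} Use the tubular coordinates
\[
(s,w,y)\mapsto\exp_{c(s)}\Big(wN+\sum_jy_je_j\Big).
\]
With $\Lambda=\operatorname{diag}(1,\dots,m-1)$ and $\omega$ large, define
\begin{equation}
h=w-\frac{\omega^2}{2\kappa(s)}\big(w^2+|\Lambda y|^2\big).
\label{eq:barrier}
\end{equation}
The set $\{h\ge0\}$ is a tube of width $O(\omega^{-2})$ inside $U$. Extend $h$ smoothly to $Q$ by negative values, leaving it unchanged near this tube.

The equation $h=0$ is equivalent to
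\[
(1-\omega^2w/\kappa)^2+|\omega^2\Lambda y/\kappa|^2=1.
\]
On this set, $1\le|\partial_{(w,y)}h|\le m$ and $\partial_sh=O(\omega^{-2})$. Also, $\D$ is within $O(\omega^{-2})$ of the span of $\partial_w$ and the $\partial_{y_j}$. So $h$ is a barrier with $\partial\mathcal C\subset Q_h$ for large $\omega$.

Along $c$ we have $h=0$ and $dh=dw$, so $\zeta=N$. By \eqref{eq:loop} and \eqref{eq:helix}, $c$ is an active loop with gain $G(c)>0$.

\emph{Step 5: Attraction.} Near $c$, the surface $\Sigma$ is a graph $w=O(|y|^2)$. Nearby orbits of $X$ can be parametrized by the coordinate $s$, and $(s,y,y')$ are coordinates on $T^1\Sigma$ near the loop. Each such orbit satisfies an equation of the form \eqref{eq:loop}, with its own coefficients $b$ and $\kappa$.

Differentiate along a family of these orbits through $c$. The variation field is $\mathsf J=\sum_jy_je_j$, and it satisfies
\[
\nabla_{c'}^2\mathsf J+\mathcal R(\mathsf J,c')c'=-b\nabla_{c'}\mathsf J+\kappa\nabla_{\mathsf J}\zeta
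\]
modulo $c'$ and $N$, where $\mathcal R$ is the curvature tensor. Let $\zeta_w$ be the field \eqref{eq:zeta} associated with the function $w$, which does not depend on $\omega$. The second term of \eqref{eq:barrier} vanishes to second order on $c$, and $e_j$ represents $dy_j|_\D$ there. Hence
\[
\kappa\nabla_{\mathsf J}\zeta=\kappa\nabla_{\mathsf J}\zeta_w-\omega^2\sum_jj^2y_je_j.
\]
Taking the components along the $e_i$, we obtain
\[
y''+(2A+bI)y'+(K+\omega^2\Lambda^2)y=0,
\]
where $K$ is periodic and independent of $\omega$. By \eqref{eq:damping} and Lemma~\ref{lem:average}, the loop is attracting for all large $\omega$. \hfill$\square$

\end{document}
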